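# Marcinkiewicz–Zygmund and Tail Inequalities for Symmetric Statistics with Conditionally Symmetric Kernels

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study symmetric statistics in independent, not necessarily identically distributed random variables, in which each kernel has a symmetric distribution given all but any one of its arguments. No moments are assumed. We prove that such a statistic and its sign-randomized version have comparable tails at all levels, with constants depending only on the order, in two cases: Hilbert space valued kernels of any order, and second order kernels with values in any separable Banach space. In the first case this gives the Marcinkiewicz–Zygmund inequality for every exponent $t>0$. For operator-valued kernels of order three or more the comparison is false.

*Key words:* conditional symmetry, Hoffmann-Jørgensen, Lévy, Marcinkiewicz–Zygmund inequalities, multiple random series, symmetric statistics, symmetrization

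Estimates for $U$-statistics, multiple series and multiple stochastic integrals usually begin by inserting random signs (see de la Peña & Giné, 1999). For degenerate kernels this step rests on Jensen's inequality. It therefore gives no comparison of tails or of moments of order below one, and it does not apply to non-integrable kernels.

Let $X_1,\dots,X_n$ be independent random variables (r.v.s) with values in a measurable space, let $d\ge2$, and put $[n]=\{1,\dots,n\}$. For each $d$-element set $A\subset[n]$ let $Y_A$ be a measurable function of $X_A=(X_i)_{i\in A}$ with values in a real separable Banach space $\mathbb B$. Let $(\varepsilon_i)$ be independent Rademacher r.v.s, independent of $(X_i)$, and set $\varepsilon_A=\prod_{i\in A}\varepsilon_i$,

$$T_n=\sum_AY_A,\qquad T_n^\varepsilon=\sum_A\varepsilon_AY_A,\qquad S_n=\Big(\sum_A\|Y_A\|^2\Big)^{1/2}.$$

The kernels are *degenerate* if $E(Y_A\mid X_{A\setminus\{i\}})=0$ for all $A$ and $i\in A$. Two known results are our starting point.

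**Theorem 1** (Ibragimov & Sharakhmetov, 1999, th. 7)
*For $d=2$, $t\ge2$ and real degenerate kernels with finite $t$th moments,*

$$C(t,d)^{-1}ES_n^t\le E\|T_n\|^t\le C(t,d)\,ES_n^t.\tag{1}$$

Symmetrization and decoupling give (1) for all $d$ and $t\ge1$ (see Bourgain, 1980; de la Peña, 1992; de la Peña & Giné, 1999). Remark 2 of Ibragimov & Sharakhmetov (1999) recalls that for quadratic forms symmetry removes the restriction on $t$.

**Theorem 2** (Krakowiak & Szulga, 1986; McConnell & Taqqu, 1986)
*If $d=2$ and $Y_{\{i,j\}}=a_{ij}X_iX_j$ with real coefficients and real symmetric r.v.s $X_i$, then (1) holds for all $t>0$.*

Theorem 1 passes from products to general kernels by replacing "mean zero" with "conditional mean zero". We ask whether theorem 2 survives the parallel replacement of "symmetric" with "conditionally symmetric".

Call the kernels *conditionally symmetric* if, for all $A$ and $i\in A$, the pairs $(X_{A\setminus\{i\}},Y_A)$ and $(X_{A\setminus\{i\}},-Y_A)$ have the same distribution. This is a condition on each kernel separately. In theorem 2 a single transformation of $X_i$ changes the signs of all terms containing $X_i$, so that $T_n$ and $T_n^\varepsilon$ are equidistributed. Here no such transformation need exist.

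Write $U\preceq V$ if

$$P(\|U\|>Cx)\le C\,P(\|V\|>x)\quad\text{for all }x>0,$$

with $C$ depending only on $d$.

**Theorem 3**
*If $\mathbb B$ is a Hilbert space and the kernels are conditionally symmetric, then for every $d\ge 2$*

$$T_n\preceq T_n^\varepsilon,\qquad T_n^\varepsilon\preceq T_n,\qquad S_n\preceq T_n.$$

**Theorem 4**
*If $d=2$ and the kernels are conditionally symmetric, then $T_n\preceq T_n^\varepsilon$ and $T_n^\varepsilon\preceq T_n$ in every separable Banach space.*

Symmetry in only one argument is not enough, and theorem 4 has no analogue of higher order.

**Theorem 5**
*Let $0<t<1$.*

(a) *For $d=2$, the ratio $E|T_n|^t/ES_n^t$ is unbounded over bounded real degenerate kernels such that $Y_{\{i,j\}}$ is symmetric given $X_i$ for all $i<j$.*

(b) *For each $d\ge3$, the ratio $E\|T_n\|^t/E\|T_n^\varepsilon\|^t$ is unbounded over bounded conditionally symmetric kernels with values in the compact operators on $\ell_2$. In particular, $T_n\preceq T_n^\varepsilon$ fails in that space.*

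**Corollary 1**
*For conditionally symmetric kernels of any order with values in a Hilbert space, (1) holds for all $t>0$.*

**Corollary 2**
*Under the assumptions of theorem 4, $\max_{m\le n}\|T_m\|\preceq T_n$.*

**Corollary 3**
*Let $X_1,X_2,\dots$ be independent, and let conditionally symmetric kernels be given for all $d$-element sets $A\subset\mathbb N$.*

(a) *If $\mathbb B$ is a Hilbert space, the following are equivalent: $(T_n)$ is bounded in probability; $(T_n)$ converges in probability; $\sum_A\|Y_A\|^2<\infty$ a.s.*

(b) *If $d=2$ and $\mathbb B$ is any separable Banach space, convergence of $(T_n)$ in probability implies its a.s. convergence.*

*Remark 1.* Let the $X_i$ be uniform on $[0,1]$, let $c_{ij}=\cot\pi(X_i-X_j)$, and put $Y_{\{i,j\}}=a_{ij}c_{ij}$ for $i<j$. Given either argument, $c_{ij}$ is standard Cauchy. Thus corollary 1 applies, while theorem 1 does not. The array is not sign-invariant: the identity $c_{12}c_{23}+c_{23}c_{31}+c_{31}c_{12}=1$ is destroyed by changing the signs of the terms containing $X_1$.

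*Remark 2.* The closest earlier work we know is Klass & Nowicki (2000). For arbitrary real second order kernels they find the order of magnitude of $E\Phi(T_n)$, with $\Phi$ of moderate growth, in terms of doubly symmetrized kernels and first order correction terms. We also use such differences. Our point is that conditional symmetry allows the corrections to be absorbed, even at the level of tails.

De la Peña *et al.* (1994) proved tail contraction and maximal inequalities for multilinear forms in symmetric r.v.s and for sign-randomized statistics. Latała & Zinn (2000) characterized the convergence of sign-randomized multiple series. Corollaries 2 and 3 need no inserted signs. Corollary 1 also reduces $E\|T_n\|^t$ to a moment of a statistic with non-negative kernels, for which see Klass & Nowicki (1997), Giné *et al.* (2000) and Rzeszut (2019).

We now collect the tools for the proofs. Lévy's inequality, the contraction principle and symmetrization of independent centred sums are used in the forms given in Ledoux & Talagrand (1991).

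**Lemma 1** (de la Peña & Montgomery-Smith, 1995, th. 1)
*Let $(X_i^{(k)})$, $k\le d$, be independent copies of $(X_i)$. Let the $\mathbb B$-valued functions $f_{i_1\dots i_d}$ be unchanged when indices and arguments are permuted in the same way. Then the sums over distinct indices of $f_{i_1\dots i_d}(X_{i_1},\dots,X_{i_d})$ and of $f_{i_1\dots i_d}(X^{(1)}_{i_1},\dots,X^{(d)}_{i_d})$ dominate each other in the sense of $\preceq$.*

Lemma 1 applies to $T_n$, to $S_n^2$, and to $T_n^\varepsilon$ as a statistic in the pairs $(X_i,\varepsilon_i)$. Decoupling preserves conditional symmetry. So in proving theorems 3 and 4 we may work in the following setting.

The independent r.v.s $X_v$ and signs $\varepsilon_v$ are indexed by $v\in[d]\times[n]$, and $\{k\}\times[n]$ is the $k$th *block*. A *face* is a set of indices with at most one element in each block; the empty set is a face. A *cell* is a face with $d$ elements. The kernels are indexed by cells $A$, and we write $T,T^\varepsilon,S$ for the three statistics. We may also assume that the kernels are bounded. Indeed, $Y_A1\{\|Y_A\|\le M\}$ is conditionally symmetric, and at each outcome it equals $Y_A$ for large $M$.

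For $I\subset[d]$ let $E_I$ denote integration over the $X$-variables of the blocks in $I$, and let $E_k=E_{\{k\}}$. Let $X'$ be an independent copy of $X$ and put $\xi_v=(X_v,X_v')$. Let $X^I$ be $X$ with the blocks in $I$ taken from $X'$. Set

$$\Delta f=\sum_{I\subset[d]}(-1)^{|I|}f(X^I),\qquad D=\Delta T.$$

For any kernels $W_A$, exchanging $X_v$ and $X_v'$ changes the sign of $\Delta W_A$ for $A\ni v$ and leaves the other $\Delta W_A$ unchanged. We call this *sign invariance*. The letter $c$ denotes constants depending only on $d$, which may change from line to line.

A *box* is a set of cells that is a product of $d$ intervals. The cells containing a face $K$ form a box $R_K$. The next lemma iterates the stopping argument of Hoffmann-Jørgensen (1974); for moment inequalities of this kind see Giné *et al.* (2000).

**Lemma 2**
*For each box $R$ let $N(R)\ge0$ be a function of the $\xi_v$ occurring in the cells of $R$. Suppose that $N(R)$ increases with $R$, is subadditive when a box is cut into two boxes, and satisfies $E(N(R_K)\mid\xi_K)\le b$ a.s. for every face $K$. Then $N=N(R_\emptyset)$ satisfies*

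$$P(N>\lambda b)\le c(d,p)\lambda^{-p}P(N>b),\qquad\lambda\ge1,\ p>0.$$

*In particular, $E(N-b)_+\le cb\,P(N>b)$ and $EN^2\le cb^2$.*

*Proof.* Take $b=1$ and use induction on $d$, for all $p$ at once. For $d=0$, $N$ is a constant not exceeding 1.

Let $N_k$ be the maximum of $N(R)$ over the boxes whose first $k$ sides are points and whose other sides are $[n]$. Then $N_0=N$ and $N_d\le1$. Fix an integer $m\ge4$. Let $P_k$ be probability in block $k$ with the other blocks frozen, and put $q_k=P_k(N>m)$.

For an interval $J$ define $f(J)$ like $N_{k-1}$, but with $k$th side $J$. Then $f$ is increasing and subadditive, and $\max_jf(\{j\})=N_k$. For $s\ge m$ let $\tau_0=0$, and let $\tau_l$ be the least $j$ with $f((\tau_{l-1},j])>s$. Independence gives $P_k(\tau_m<\infty)\le q_k^m$. If $\tau_m=\infty$ and $N_k\le s$, then $[n]$ splits into fewer than $2m$ intervals on each of which $f\le s$. Hence

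$$P(N_{k-1}>2ms)\le Eq_k^m+P(N_k>s),$$

and so $P(N>(2m)^dm)\le\sum_kEq_k^m$.

Consider $N'(R)=\frac12E_k\min(N(R),m)$ on boxes with $k$th side $[n]$, where $E_k$ here integrates the $\xi_v$ of block $k$. It satisfies the hypotheses in the other $d-1$ blocks. If $N'>1$ then $P_k(N>1)>1/m$, so $P(N'>1)\le mP(N>1)$. If $q_k>1/2$ then $N'>m/4$. By induction, for every $r>0$,

$$Eq_k^m\le2^{1-m}Eq_k+P(q_k>1/2)\le\big(2^{1-m}+c(d,r)m^{1-r}\big)P(N>1).$$

Since $m$ and $r$ are arbitrary, the lemma follows. ∎

**Lemma 3**
*Let $W_A$ be bounded kernels, $\tilde D_K=\sum_{A\supset K}\Delta W_A$ and $\tilde D=\tilde D_\emptyset$. If $E(\|\tilde D_K\|\mid\xi_K)\le b$ for all faces $K$, then*

$$E(\|\tilde D\|-4^db)_+\le cb\,P(\|\tilde D\|>b),\qquad E(\|\tilde D_K\|^2\mid\xi_K)\le cb^2.$$

*Proof.* Let $N(R)$ be the maximum of $\|\sum_{A\in R'}\Delta W_A\|$ over boxes $R'\subset R$. A sum over a box is a signed sum of at most $2^d$ sums over initial boxes. Applying Lévy's inequality successively in the blocks that miss $K$, we get

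$$P(N(R_K)>2^dx\mid\xi_K)\le2^dP(\|\tilde D_K\|>x\mid\xi_K).\tag{2}$$

So lemma 2 applies with $4^db$ in place of $b$, and gives the first inequality. With $\xi_K$ frozen, it gives the second. ∎

The next lemma is the only place where conditional symmetry is used. Truncation along sections goes back to Klass & Nowicki (1997) and Latała & Zinn (2000). Locating it through Hoeffding components is in the spirit of Bourgain's appendix to Friedgut (1999).

Fix $0<\delta<1$ and put $\theta_d=\delta$ and $\theta_k=2^{-d-2}\delta\theta_{k+1}^2$ for $0\le k<d$. From now on $C$ denotes constants depending on $d$ and $\delta$, while $c$ does not depend on $\delta$. Let $u$ be a function of $X$ with $0\le u\le1$ and $Eu\le\theta_0$. Set

$$u_K=E(u\mid X_K),\qquad G_K=\{u_L\le\theta_{|L|}\text{ for all }L\subset K\},\qquad W_A=Y_A1_{G_A}.$$

Let $\Gamma$ be the event that all the $G_K$ occur for each of the $2^d$ samples $X^I$. Put $\tilde T=\sum_AW_A$ and $\tilde D=\Delta\tilde T$. On $\Gamma$ we have $\tilde T=T$ and $\Delta W_A=\Delta Y_A$.

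**Lemma 4**
*Let the kernels be bounded and conditionally symmetric. For a suitable $C$, put $\delta_K=\min(\delta,\,C\sum_{L\subset K}u_L)$.*

(a) *On $G_K$ we have $P(\Gamma^c\mid X_K)\le2^d\delta_K$. In particular, $P(\Gamma^c)\le CEu$.*

(b) *For $K\subsetneq A$ there are functions $w_{A,K}$ of $X_A$ with values in $[0,1]$ such that*

$$E(W_A\mid X_K)=E(w_{A,K}W_A\mid X_K),\qquad\sum_{A\supsetneq K}E(w_{A,K}\mid X_K)\le c\delta_K.$$

*Proof.* Let $\Lambda_K$ be the event that $G_K$ fails while $G_L$ holds for all $L\subsetneq K$. Put $\gamma_L=\sum_{K\supsetneq L}P(\Lambda_K\mid X_L)$, which vanishes off $G_L$.

With $X_L$ frozen, the Hoeffding components

$$h_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}u_{L\cup J'},\qquad J\cap L=\emptyset,$$

of $u$ are orthogonal, and $\sum_JE(h_J^2\mid X_L)\le u_L$. On $\Lambda_{L\cup J}$, with $J\ne\emptyset$ and $k=|L\cup J|$, we have $h_J\ge\theta_k-2^d\theta_{k-1}\ge\theta_{|L|+1}/2$. Chebyshev's inequality gives, on $G_L$ and for $|L|<d$,

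$$\gamma_L\le4u_L/\theta_{|L|+1}^2\le2^{-d}\delta.$$

Grouping faces $K$ by their intersection with a given face $U$, we obtain

$$\sum_{K\not\subset U}P(\Lambda_K\mid X_U)\le\sum_{L\subset U}\gamma_L\le\delta_U.\tag{3}$$

To get (a), apply (3) to each $X^I$, taking for $U$ the part of $K$ outside the blocks $I$.

For (b), let $\nu$ be the distribution of $(X_K,Y_A)$ restricted to the event $G_A$. Let $\check\nu$ be its image under $(x,y)\mapsto(x,-y)$. Put

$$g=\frac{d(\nu-\check\nu)_+}{d\nu},\qquad w_{A,K}=g(X_K,Y_A)1_{G_A}.$$

The measure $(1-g)\nu=\nu\wedge\check\nu$ is invariant under the reflection. This proves the identity in (b).

Let $H$ be a positive Hahn set for $\nu-\check\nu$, and let $\varphi(x,y)=1_H(x,y)-1_H(x,-y)$. Then

$$E(w_{A,K}\mid X_K)=E(\varphi(X_K,Y_A)1_{G_A}\mid X_K).\tag{4}$$

This vanishes off $G_K$. On $G_K$ expand

$$1_{G_A}=\prod_{L\subset A,\ L\not\subset K}(1-1_{\Lambda_L})$$

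as a signed sum over families of sets $L$. Since $\varphi$ is odd in $y$, the r.v. $\varphi(X_K,Y_A)$ has mean zero in each variable of $A\setminus K$. Hence only families that cover $A\setminus K$ contribute to (4).

Each such family contains a sequence $L_1,\dots,L_r$, $1\le r\le d$, for which the faces $U_s=K\cup L_1\cup\dots\cup L_s$ increase strictly from $U_0=K$ to $U_r=A$. As $|\varphi|\le1$, the family contributes at most $P(\Lambda_{L_1}\cap\dots\cap\Lambda_{L_r}\mid X_K)$. A sequence determines $A$ and arises from at most $2^{2^d}$ families. Now sum over $L_r$, then over $L_{r-1}$, and so on, using (3) with $U=U_{r-1},\dots,U_0$. The total is at most $d\,2^{2^d}\delta_K$. ∎

The last lemma concerns $d=2$. Index the cells by $(i,j)$, denote the signs of the two blocks by $\varepsilon_i$ and $\varepsilon_j'$, and put $[Z]=\sum_{i,j}\varepsilon_i\varepsilon_j'Z_{ij}$. Products of arrays are entrywise.

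Write $U\le_{cx}V$ if $E\Phi(\|U\|)\le E\Phi(\|V\|)$ for all non-decreasing convex $\Phi$. Any conditional expectation of $V$ is $\le_{cx}V$. If $U_s\le_{cx}\lambda_sV$ with $\lambda_s>0$, then $\sum U_s\le_{cx}(\sum\lambda_s)V$.

**Lemma 5**
*The following hold, as do their versions with the blocks interchanged.*

(a) *Let the bounded random vectors $Z_{ij}$ and scalars $s_{ij}$ be jointly independent of the signs, with $\sum_i|s_{ij}|\le\lambda$ for each $j$. Then $\sum_{i,j}\varepsilon_j's_{ij}Z_{ij}\le_{cx}\lambda[Z]$ and $[sZ]\le_{cx}\lambda[Z]$.*

(b) *Let $Z_{ij},w_{ij},m_{ij}$ be bounded functions of $(X_{1i},X_{2j})$ with $0\le w_{ij}\le1$, $|m_{ij}|\le2w_{ij}$ and $\sum_iE_1w_{ij}\le1/2$. Then $\sum_{i,j}\varepsilon_j'E_1(m_{ij}Z_{ij})\le_{cx}4[Z]$ and $[E_1(mZ)]\le_{cx}4[Z]$.*

*Proof.* The first sum in (a) is the mean, over $(\varepsilon_i)$, of

$$\sum_j\varepsilon_j'\Big(\sum_ls_{lj}\varepsilon_l\Big)\sum_i\varepsilon_iZ_{ij}.$$

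Apply Jensen's inequality and the contraction principle in $(\varepsilon_j')$. For the second sum, replace $s_{ij}$ by $\eta_is_{ij}$ and average over signs $\eta_i$.

For (b), put

$$s_{ij}=m_{ij}\prod_{l\ne i}\frac{1-w_{lj}}{1-E_1w_{lj}}.$$

By independence, $E_1(s_{ij}Z_{ij})=E_1(m_{ij}Z_{ij})$. Also $\sum_iw_{ij}\prod_{l\ne i}(1-w_{lj})\le1$ and $\prod_l(1-E_1w_{lj})\ge1/2$. Thus $\sum_i|s_{ij}|\le4$, and (a) applies. ∎

*Proof of theorem 3.* It suffices to prove

$$T\preceq D,\qquad S\preceq D.\tag{5}$$

Indeed, $D\preceq T$ because $D$ is a signed sum of $2^d$ copies of $T$. Multiplying the kernels by $\prod_{v\in A}\eta_v$, for fixed signs $\eta_v$, preserves conditional symmetry and, by sign invariance, the distribution of $D$. Averaging over $\eta$ therefore gives $T^\varepsilon\preceq D\preceq T^\varepsilon$, and the theorem follows.

Put $\alpha=P(\|D\|>1)$. By scaling, it is enough to show that $P(\|T\|>C)$ and $P(S>C)$ are at most $C\alpha$, with $\delta$ chosen below in terms of $d$ alone.

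Let $F=\{\sum_A\|\Delta Y_A\|^2>2\}$. Bonami's (1970) inequality

$$E\Big\|\sum\varepsilon_Ay_A\Big\|^4\le9^d\Big(\sum\|y_A\|^2\Big)^2$$

extends to Hilbert space coefficients by Minkowski's inequality. Together with sign invariance and the Paley–Zygmund inequality, it gives $P(F)\le4\cdot9^d\alpha$. If $P(F)>\theta_0$ there is nothing to prove. Otherwise we use lemma 4 with $u=P(F\mid X)$, so that $P(\Gamma^c)\le C\alpha$.

*The square function.* Put $U_A=\|\Delta Y_A\|^21\{P(F\mid\xi_A)\le1/2\}$ and $U=\sum_AU_A$. Since $U_A\le2E(\|\Delta Y_A\|^21_{F^c}\mid\xi_A)$, we have

$$\sum_{A\supset K}E(U_A\mid\xi_K)\le4\quad\text{for all }K.\tag{6}$$

Lemma 2, with $N(R)=\sum_{A\in R}U_A$, gives

$$E(U-4)_+\le cP(F)\le c\alpha.\tag{7}$$

Let $H_A=\Gamma\cap\{P(F\mid\xi_A)\le1/2\}$. On $G_A$, lemma 4(a) and Markov's inequality give $P(H_A^c\mid X_A)\le2^d\delta+2u_A\le c\delta$. Take the conditional expectation given $X_A$ in the identity

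$$1_{H_A}W_A=1_{H_A}\Delta Y_A-\sum_{I\ne\emptyset}(-1)^{|I|}1_{H_A}W_A(X^I).$$

For $I\ne\emptyset$, lemma 4(b) and the Cauchy–Schwarz inequality give, on $G_A$,

$$\|E(1_{H_A}W_A(X^I)\mid X_A)\|\le\|E_IW_A\|+\|E(1_{H_A^c}W_A(X^I)\mid X_A)\|\le c\big(\delta E_I\|W_A\|^2\big)^{1/2}.$$

Write $\mathcal P=\sum_{I\subset[d]}E_I=\prod_k(1+E_k)$. For small $\delta$ we obtain

$$\|W_A\|^2\le cE(U_A\mid X)+c\delta\,\mathcal P\|W_A\|^2.$$

This also holds off $G_A$, where $W_A=0$. Apply $\mathcal P$ to both sides, and note that $\mathcal P^2=\prod_k(1+3E_k)\le3^d\mathcal P$ on non-negative functions. Fix $\delta$ so small that the last term can be absorbed. Then

$$\|W_A\|^2\le\mathcal P\|W_A\|^2\le c\,\mathcal PE(U_A\mid X).\tag{8}$$

Set $Q=\sum_A\|W_A\|^2$ and $v_K=\sum_{A\supset K}E(\|W_A\|^2\mid X_K)$. From (6)–(8) and Jensen's inequality,

$$v_K\le c\ \text{ for all }K,\qquad E(Q-c)_+\le c\alpha.\tag{9}$$

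Since $S^2=Q$ on $\Gamma$, it follows that $P(S>C)\le C\alpha$.

*The statistic.* Decompose

$$\tilde T=\sum_{I\subset[d]}\tilde T_I,\qquad\tilde T_I=\prod_{k\notin I}(1-E_k)\,E_I\tilde T.$$

The term $\tilde T_\emptyset$ equals $E(\tilde D\mid X)$. By orthogonality and (9),

$$E(\|\tilde D_K\|^2\mid\xi_K)=\sum_{A\supset K}E(\|\Delta W_A\|^2\mid\xi_K)\le c.$$

Lemma 3, with a constant $b\ge1$, and Jensen's inequality give

$$E(\|\tilde T_\emptyset\|-c)_+\le cP(\|\tilde D\|>1)\le c(\alpha+P(\Gamma^c))\le C\alpha.\tag{10}$$

For $I\ne\emptyset$, the term $\tilde T_I$ is the sum of the orthogonal r.v.s $\prod_{k\notin I}(1-E_k)g_K$. Here $K$ runs over the faces meeting exactly the blocks outside $I$, and $g_K=\sum_{A\supset K}E(W_A\mid X_K)$. Lemma 4(b) and the Cauchy–Schwarz inequality give

$$\|g_K\|^2\le c\delta_Kv_K\le Cv_K\sum_{L\subset K}u_L.$$

We also have $\sum_{K\supset L}E(v_K\mid X_L)\le2^dv_L$, $E(u_Lv_L)=E(uv_L)$ and $\sum_Lv_L=\mathcal PQ$. Hence, by (9) and Jensen's inequality,

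$$E\|\tilde T_I\|^2\le C\sum_LE(u_Lv_L)=C\,E(u\,\mathcal PQ)\le C\big(Eu+E(Q-c)_+\big)\le C\alpha.\tag{11}$$

Since $T=\tilde T$ on $\Gamma$, (10), (11) and Markov's inequality give $P(\|T\|>C)\le C\alpha$. This proves (5). ∎

*Proof of theorem 4.* As before, it suffices to show that $P(\|T\|>C)\le C\alpha$, where $\alpha=P(\|D\|>1)$, and we may assume $\alpha\le\theta_0$. Use lemma 4 with $u=P(\|D\|>1\mid X)$. Put

$$\pi=(1-E_1)(1-E_2)W,\qquad a=E_1W,\qquad\bar a=E_2W,$$

so that

$$W=\pi+a+\bar a-E_1\bar a.\tag{12}$$

Lemma 4(b) supplies arrays $w,\bar w$ with

$$a=E_1(wW),\quad\bar a=E_2(\bar wW),\quad\sum_iE_1w_{ij}\le c\delta,\quad\sum_jE_2\bar w_{ij}\le c\delta.$$

It also shows that $\sum_{i,j}\|EW_{ij}\|\le c\delta\max_{i,j}\|W_{ij}\|_\infty$. We take $\delta$ small enough for lemma 5(b) to apply to $w$ and $\bar w$.

*Convex comparison.* Put $m=w/(1-E_1w)$ and $\mu=m-E_1m$. Define $\bar m,\bar\mu$ in the same way from $\bar w$ and $E_2$. Substituting (12) in $a=E_1(wW)$ and solving for $a$, and doing likewise for $\bar a$, we find

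$$a=E_1(m\pi)+E_1(\mu\bar a),\qquad\bar a=E_2(\bar m\pi)+E_2(\bar\mu a).$$

Hence, with $g=E_1(m\pi)$,

$$\bar a=E_2(\bar m\pi)+E_2(\bar m(g-E_2g))+E_2(\bar\mu E_1(\mu\bar a)).\tag{13}$$

By lemma 5(b), the first two arrays on the right contribute to $[\bar a]$ a term $V\le_{cx}36[\pi]$. The $(i,j)$ entry of the third array is $E(\kappa_{ij}\bar a_{ij}(X'_{1i})\mid X)$, where

$$\kappa_{ij}=E_2\big(\bar\mu_{ij}(X_{1i},X_{2j})\,\mu_{ij}(X'_{1i},X_{2j})\big).$$

As $|\mu_{ij}|\le2$, we have $\sum_j|\kappa_{ij}|\le c\delta\le1/2$ for small $\delta$. By lemma 5(a), the third array contributes a term $V'\le_{cx}\frac12[\bar a]$. Thus, for non-decreasing convex $\Phi$,

$$E\Phi(\|[\bar a]\|)\le\tfrac12E\Phi(2\|V\|)+\tfrac12E\Phi(2\|V'\|)\le\tfrac12E\Phi(72\|[\pi]\|)+\tfrac12E\Phi(\|[\bar a]\|).$$

All terms are finite, so $[\bar a]\le_{cx}72[\pi]$. The same holds for $[a]$. Since $\pi=E(\Delta W\mid X)$, sign invariance gives $[\pi]\le_{cx}\tilde D$. By (12),

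$$[W]\le_{cx}c\tilde D.\tag{14}$$

Next,

$$\tilde T-E\tilde T=E(\tilde D\mid X)+(1-E_2)E_1\tilde T+(1-E_1)E_2\tilde T.$$

Symmetrization in the second block and lemma 5(b) give

$$(1-E_2)E_1\tilde T\le_{cx}2\sum_{i,j}\varepsilon_j'E_1(w_{ij}W_{ij})\le_{cx}8[W].$$

The last term of the decomposition is treated in the same way. So (14) yields

$$\tilde T-E\tilde T\le_{cx}c\tilde D.\tag{15}$$

*Conditional bounds.* Let $M$ be the largest, over all faces $K$, of the essential suprema of

$$M_K=E\Big(\Big\|\sum_{A\supset K}\varepsilon_AW_A\Big\|\ \Big|\ X_K\Big).$$

It is finite, and $\|W_{ij}\|\le M$. We show that $M\le c$.

By sign invariance, $E(\|\tilde D_K\|\mid\xi_K)\le4M$. Lemma 3 then gives $E(\|\tilde D_K\|^2\mid\xi_K)\le cM^2$.

The sum $D_K=\sum_{A\supset K}\Delta Y_A$ is an average of at most four sums, each distributed like $D$ given $\xi_K$. These sums arise by reversing, in some of the blocks that meet $K$, the signs of all indices outside $K$. Hence, on $G_K$,

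$$P(\|\tilde D_K\|>1\mid X_K)\le P(\Gamma^c\mid X_K)+4u_K\le8\delta.$$

By the Cauchy–Schwarz inequality,

$$E(\|\tilde D_K\|\mid X_K)\le\Theta:=1+c\sqrt\delta\,M\quad\text{on }G_K.\tag{16}$$

Off $G_K$ we have $M_K=0$. On $G_K$ there are three cases.

If $K=\emptyset$, then (14) and (16) give $M_\emptyset\le c\Theta$.

If $K=\{(1,i)\}$, insert (12) in $\sum_j\varepsilon_j'W_{ij}$ and take conditional mean norms. The terms $\pi_{ij}$ contribute at most $\Theta$, by (16) and Jensen's inequality. The terms $a_{ij}$ and $E_1\bar a_{ij}=EW_{ij}$ each contribute at most $E\|\sum_j\varepsilon_j'W_{ij}\|\le M_\emptyset$. Finally, $\sum_j\|\bar a_{ij}\|\le c\delta M$. So $M_K\le c\Theta$, and the same argument applies to $K=\{(2,j)\}$.

If $K$ is a cell, then $\|\pi_{ij}\|\le\Theta$ by (16), and the other three terms of (12) have norm at most $c\delta M$.

Thus $M\le c(1+\sqrt\delta\,M)$. Fixing $\delta$ small gives $M\le c$.

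Lemma 3, with $b=\max(1,4M)$, now gives $E(\|\tilde D\|-c)_+\le cP(\|\tilde D\|>1)\le C\alpha$. By (15), $E(\|\tilde T-E\tilde T\|-c)_+\le C\alpha$. Since $\|E\tilde T\|\le c$, and $T=\tilde T$ on $\Gamma$, the theorem follows. ∎

*Proof of theorem 5.* Fix $0<\beta<1/2$ and put $p=\beta/m$, $q=p/(1-p)$. Let $\zeta_1,\dots,\zeta_m$ be independent, each equal to $-1$ with probability $p$ and to $q$ otherwise. They have mean zero, and with probability at least $1-\beta$ they all equal $q$. Therefore

$$E\Big|\sum\zeta_k\Big|^t\ge(1-\beta)\beta^t,\qquad E\Big|\sum\varepsilon_k\zeta_k\Big|^t\le E\Big(\sum\zeta_k^2\Big)^{t/2}\le(mq^2)^{t/2}+\beta.\tag{17}$$

As $m\to\infty$, the ratio of the lower bound to the upper bound tends to $(1-\beta)\beta^{t-1}$. This is unbounded as $\beta\to0$.

For (a), take $X_k=\zeta_k$ for $k\le m$ and a Rademacher r.v. $X_{m+1}$. Let $Y_{\{k,m+1\}}=\zeta_kX_{m+1}$, and let all other kernels be zero. Then (17) applies directly.

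For (b) with $d=3$, take as the independent variables Rademacher r.v.s $r_1,\dots,r_N$ and $r_1',\dots,r_N'$, together with

$$X_k=\big(\zeta_k,(\eta_{ijk})_{i,j\le N}\big),\qquad k\le m.$$

Here the $\eta_{ijk}$ are Bernoulli r.v.s with mean $q$, independent of each other and of the $\zeta_k$. Put $z_{ijk}=-1$ if $\zeta_k=-1$, and $z_{ijk}=\eta_{ijk}$ otherwise. Then $P(z_{ijk}=1)=P(z_{ijk}=-1)=p$. So the kernels

$$N^{-1}r_ir_j'z_{ijk}e_{ij},$$

where $e_{ij}$ are the matrix units, are conditionally symmetric. Set all other kernels equal to zero.

Row and column signs do not affect the operator norm. Hence

$$\|T_n\|=N^{-1}\Big\|\Big(\sum_kz_{ijk}\Big)_{i,j}\Big\|,\qquad\|T_n^\varepsilon\|=N^{-1}\Big\|\Big(\sum_k\varepsilon_kz_{ijk}\Big)_{i,j}\Big\|.$$

Given $(\zeta_k,\varepsilon_k)_k$, each of these matrices has independent bounded entries, with common mean $\sum\zeta_k$ or $\sum\varepsilon_k\zeta_k$ respectively. Its centred version $Z$ satisfies $E\|Z\|^4\le E\operatorname{tr}(ZZ^*)^2=O(N^3)$. Therefore, as $N\to\infty$,

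$$E\|T_n\|^t\to E\Big|\sum\zeta_k\Big|^t,\qquad E\|T_n^\varepsilon\|^t\to E\Big|\sum\varepsilon_k\zeta_k\Big|^t,$$

and (17) applies. For $d>3$, multiply all kernels by the product of $d-3$ further Rademacher variables. ∎

*Proof of the corollaries.* Corollary 1 follows by integrating the tail bounds of theorem 3, since Bonami's inequality, applied given $X$, yields $E\|T_n^\varepsilon\|^t\le C(t,d)ES_n^t$.

For corollary 2, consider the conditionally symmetric kernels $(Y_A1\{A\subset[m]\})_{m\le n}$ with values in $\ell_\infty^n(\mathbb B)$. Lemma 1 and the bound $T\preceq D$ from the proof of theorem 4 give

$$\max_{m\le n}\|T_m\|\preceq\max_{m\le n}\Big\|\sum_{i,j\le m}\Delta Y_{ij}\Big\|.$$

By (2), applied to the kernels $Y_{ij}$ (it needs no boundedness), the right-hand side is $\preceq D$. Finally, $D\preceq T\preceq T_n$.

In corollary 3(a), boundedness of $(T_n)$ in probability passes to the increasing sequence $(S_n)$ by theorem 3, so $\sup_nS_n<\infty$ a.s. If $\sup_nS_n<\infty$ a.s., then Chebyshev's inequality given $X$ shows that $(T_n^\varepsilon)$ is Cauchy in probability. Theorem 3, applied to $T_n-T_m$, shows that $(T_n)$ is too. The remaining implication is trivial. Part (b) follows by applying corollary 2 to $T_n-T_m$. ∎

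We have not tried to optimize the dependence of the constants on $d$. Theorems 3 and 5 leave open which Banach spaces admit the tail comparison in orders $d\ge3$.
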